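# A SHORT PROOF OF THE BORISOV–BAKLANOV INEQUALITY FOR GENERALIZED *L*-STATISTICS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $X_{n:1}\le\dots\le X_{n:n}$ be the order statistics of $n\ge1$ independent random variables distributed uniformly on $(0,1)$, so that $\mathbf EX_{n:i}=i/(n+1)$. Consider the *generalized L-statistic*

$$A_n=\sum_{i=1}^n h_{ni}\bigl(\sqrt{n+1}\,(X_{n:i}-\mathbf EX_{n:i})\bigr) \tag{1}$$

with measurable kernels $h_{ni}:\mathbb R\to\mathbb R$.

Additive functionals of order statistics go back to Zitikis [1]. For exponential samples, Borisov and Baklanov estimated their moments in [2] and their tails in [3]. For the statistic (1) with kernels of polynomial growth, the same authors obtained a Bernstein-type inequality [4, Theorem 1]. This note gives a short, self-contained proof of that inequality in a stronger form. The accompanying moment bound [4, Theorem 2] follows as well. The results of [4] on separated kernels are independent of these two and are not considered here.

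The only earlier proof known to us is that of [4]. It represents the quantile process as a random walk conditioned to return to zero and cuts the path in two. On each half, it removes the conditioning by a density comparison from [5] and Stirling's formula. It then applies the Pinelis–Sakhanenko inequality in Banach spaces [6] and the Nagaev–Pinelis moment inequality [7].

We keep from [4] the idea of bounding $A_n$ through a weighted norm and passing to sums of exponential variables. The simplification is to make this passage for expectations rather than for probabilities. Since a norm is convex, the passage then takes one application of Jensen's inequality (Lemma 1). A single elementary estimate (Lemma 2) replaces both [6] and [7].

The ideas behind the two lemmas are known. Lemma 1 rests on the classical relation between uniform spacings and exponential variables (see [8]). The independence property involved was used to transfer moment bounds in [9], and a related conditioning argument gives a convex ordering of Dirichlet means in [10]. Lemma 2 combines coordinatewise conditioning, as in Yurinskii [11], with the symmetrization used by Kontorovich [12, proof of Theorem 1]; see [13] for general subexponential bounds of this kind. Both lemmas are proved in full, and no result of the cited papers is used.

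## 2. Statement of the Main Results

Assume that

$$|h_{ni}(x)|\le a_{ni}+b_{ni}|x|^m,\qquad x\in\mathbb R,\quad i=1,\dots,n, \tag{2}$$

where $m\ge1$, $a_{ni}\ge0$, and $b_{ni}>0$. We use the same constants as [4]:

$$\Lambda=\sum_{i=1}^n a_{ni},\qquad \beta=\frac{C(m)}{\sqrt{n+1}}\Biggl(\sum_{i=1}^n i^{m/2}b_{ni}\Biggr)^{1/m},$$

$$B^2=\frac2{n+1}\sum_{j=1}^n\Biggl(\sum_{i=j}^n b_{ni}\Biggr)^{2/m},\qquad H=\frac1{\sqrt{n+1}}\Biggl(\sum_{i=1}^n b_{ni}\Biggr)^{1/m}.$$

Here $C(m)=1$ for $1\le m<2$, and

$$C(m)=(1+\Gamma(m+1))^{1/m}\max\Bigl\{1+\tfrac m2;\ (2e)^{1/m}\bigl((1+\tfrac m2)e\bigr)^{1/2}\Bigr\}\quad\text{for } m\ge2.$$

**Theorem 1.** *If the kernels in* (1) *satisfy* (2), *then for all $y\ge\Lambda$*

$$\mathbf P\{|A_n|\ge y\}\le\exp\biggl\{-\frac{(y-\Lambda)^{2/m}-2\beta y^{1/m}}{2(B^2+Hy^{1/m})}\biggr\}. \tag{3}$$

*In particular, for all $y\ge2\Lambda$,*

$$\mathbf P\{A_n\ge y\}\le4\exp\biggl\{-\frac{(y/2-\Lambda)^{2/m}-2\beta y^{1/m}}{2(B^2+Hy^{1/m})}\biggr\}. \tag{4}$$

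Inequality (4) is Theorem 1 of [4]. The factor 4 and the halving of $y$ arise there from cutting the path and comparing densities, and neither appears in (3).

REMARK. The range $y\ge2\Lambda$, in which the base of the power in (4) is nonnegative, is implicit in [4]. For $0\le y<2\Lambda$, inequality (4) is trivial if that power is read as zero. It can fail if, for $m=1$, the negative base is simply squared: take $n=1$, $h_{11}\equiv a_{11}=y=1$, and let $b_{11}\to0$.

**Theorem 2.** *If the kernels in* (1) *satisfy* (2), *then for all $r\ge1$*

$$\mathbf E|A_n|^r\le2^{r-1}\Lambda^r+2^{r(m+1)-2}\bigl\{\beta^{rm}+4\Gamma(rm+1)B^{rm}\bigr\}. \tag{5}$$

For comparison, the bound in [4, Theorem 2], stated for $r\ge2$, is the sum of

$$4^r\Lambda^r+2^{r(m+2)-1}\bigl\{\beta^{rm}+(KrmB/\sqrt2)^{rm}\bigr\}$$

and one more positive term, where $K$ is an unspecified absolute constant. Since $\Gamma(p+1)\le p^p$ for $p\ge1$, inequality (5) gives that bound with $K=\sqrt2$ and without the extra term.

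## 3. Proofs of the Main Results

PROOF OF THEOREM 1. Let $D=(D_1,\dots,D_n)$ be the vector of spacings $D_j=X_{n:j}-X_{n:j-1}$, where $X_{n:0}=0$. Let $\nu=(\nu_1,\dots,\nu_n)$ have independent exponential coordinates with mean 1.

**Lemma 1.** *If $g:\mathbb R^n\to[0,\infty)$ is convex, then $\mathbf Eg((n+1)D)\le\mathbf Eg(\nu)$.*

PROOF. The vector $D$ has density $n!$ on the simplex $\{d_j>0,\ \sum d_j<1\}$. Take $T$ independent of $D$ with density $s^ne^{-s}/n!$, $s>0$, so that $\mathbf ET=n+1$. The map $(d,s)\mapsto(sd,s)$ has Jacobian $s^n$. Hence $(TD,T)$ has density $e^{-s}$ on $\{(v,s):v_j>0,\ \sum v_j<s\}$. Integrating out $s$ leaves $e^{-\sum v_j}$, so $TD$ is distributed as $\nu$. Jensen's inequality in $T$, for fixed $D$, now gives $\mathbf Eg((n+1)D)\le\mathbf Eg(TD)=\mathbf Eg(\nu)$. ∎

**Lemma 2.** *Let $|g(v)-g(w)|\le\sum_j l_j|v_j-w_j|$ on $\mathbb R^n$, where the $l_j\ge0$ are not all zero. Put $\xi=g(\nu)-\mathbf Eg(\nu)$ and $\sigma=(2\sum_j l_j^2)^{1/2}$. Then*

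$$\mathbf Ee^{t\xi}\le\prod_{j=1}^n\frac1{1-t^2l_j^2}\qquad\text{if } |t|\max_j l_j<1, \tag{6}$$

$$\mathbf E|\xi|^p\le4\Gamma(p+1)\sigma^p\qquad\text{if } p>0. \tag{7}$$

PROOF. First let $n=1$, and let $\nu'$ be an independent copy of $\nu$. By Jensen's inequality and symmetry,

$$\mathbf Ee^{t\xi}\le\mathbf Ee^{t(g(\nu)-g(\nu'))}=\mathbf E\cosh\bigl(t(g(\nu)-g(\nu'))\bigr)\le\mathbf E\cosh\bigl(tl_1(\nu-\nu')\bigr)=\frac1{1-t^2l_1^2}.$$

For $n>1$, apply this to the last coordinate with the others fixed:

$$\mathbf Ee^{tg(\nu)}\le\frac{\mathbf Ee^{t\bar g(\nu_1,\dots,\nu_{n-1})}}{1-t^2l_n^2},\qquad\text{where }\bar g(v_1,\dots,v_{n-1})=\mathbf Eg(v_1,\dots,v_{n-1},\nu_n).$$

The function $\bar g$ has the same mean as $g$ and satisfies the hypothesis with $l_1,\dots,l_{n-1}$. Thus (6) follows by induction.

For $t=\pm1/\sigma$ we have $\prod(1-t^2l_j^2)\ge1-t^2\sum l_j^2=1/2$. By (6) and Markov's inequality, $\mathbf P\{|\xi|\ge\sigma u\}\le4e^{-u}$ for $u>0$. Integrating against $pu^{p-1}\,du$ gives (7). ∎

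We apply the lemmas to the function

$$f(v)=\frac1{\sqrt{n+1}}\Biggl(\sum_{i=1}^n b_{ni}\,|v_1+\dots+v_i-i|^m\Biggr)^{1/m}.$$

Put $Z=f((n+1)D)$. Since $D_1+\dots+D_i=X_{n:i}$, condition (2) gives

$$|A_n|\le\Lambda+Z^m. \tag{8}$$

As a norm of an affine map, $f$ is convex. The coordinate $v_j$ enters only the terms with $i\ge j$. By the triangle inequality, $f$ therefore satisfies the hypothesis of Lemma 2 with

$$l_j=\frac1{\sqrt{n+1}}\Biggl(\sum_{i=j}^n b_{ni}\Biggr)^{1/m},\qquad\text{so that}\quad\sigma=B,\quad\max_j l_j=H.$$

To estimate the mean of $f(\nu)$, note that

$$\mathbf E|\nu_1+\dots+\nu_i-i|^m\le C(m)^m\,i^{m/2}.$$

For $m<2$ this holds because the sum has variance $i$. For $m\ge2$, inequality (7) with $g(v)=v_1+\dots+v_i$ bounds the left-hand side by $4\Gamma(m+1)(2i)^{m/2}$, while $C(m)^m\ge2e\,\Gamma(m+1)(2e)^{m/2}$. Consequently,

$$\mathbf Ef(\nu)\le\bigl(\mathbf Ef(\nu)^m\bigr)^{1/m}\le\beta. \tag{9}$$

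Let $0\le t<1/H$. Apply Lemma 1 to the convex function $e^{tf}$, and then use (6) and (9):

$$\mathbf Ee^{tZ}\le\mathbf Ee^{tf(\nu)}\le e^{t\beta}\prod_{j=1}^n\frac1{1-t^2l_j^2}\le\exp\biggl\{t\beta+\frac{t^2B^2}{2(1-tH)}\biggr\}. \tag{10}$$

The last step uses $(1-u)^{-1}\le e^{u/(1-u)}$ with $u=t^2l_j^2\le tH$.

Finally, put $x=(y-\Lambda)^{1/m}\le y^{1/m}$ and $t=x/(B^2+Hy^{1/m})$. Then $1-tH\ge B^2/(B^2+Hy^{1/m})>0$, and so $tB^2/(1-tH)\le x$. By (8), (10), and Markov's inequality,

$$\mathbf P\{|A_n|\ge y\}\le\mathbf P\{Z\ge x\}\le e^{-tx+t\beta+tx/2}=\exp\biggl\{-\frac{x^2-2\beta x}{2(B^2+Hy^{1/m})}\biggr\}.$$

Since $\beta x\le\beta y^{1/m}$, this gives (3), and hence (4). ∎

PROOF OF THEOREM 2. Put $p=rm\ge1$. By (8), $\mathbf E|A_n|^r\le2^{r-1}(\Lambda^r+\mathbf EZ^p)$. Apply Lemma 1 to the convex function $f^p$, and then use (9) and (7):

$$\mathbf EZ^p\le\mathbf Ef(\nu)^p\le2^{p-1}\bigl\{\beta^p+\mathbf E|f(\nu)-\mathbf Ef(\nu)|^p\bigr\}\le2^{p-1}\bigl\{\beta^p+4\Gamma(p+1)B^p\bigr\}.$$

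These two estimates give (5). ∎
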